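# Perfect Prediction Equilibrium: A Short Proof for Finite Games with Perfect Information and No Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite games in extensive form with perfect information, no chance moves and strict preferences, Fourny, Reiche and Dupuy showed that there is exactly one Perfect Prediction Equilibrium (PPE), and that it is Pareto-optimal. This paper gives a simpler proof, for any number of players.

The proof rests on one rule: while several outcomes remain, the player at their last common ancestor removes the one she likes least. Uniqueness and Pareto optimality can be read off this rule. Existence follows from exchanging two removals, which shows that no order of preemptions can eliminate the rule's survivor.

**Keywords** extensive form · order independence · Pareto optimality · preemption · sequential veto

## 1 Introduction

Games with perfect information are usually solved from the leaves upward, each player treating earlier moves as settled. The Perfect Prediction Equilibrium of Fourny, Reiche and Dupuy (2014), hereafter FRD, describes players who instead believe that the outcome is foreseen by everyone. An outcome is then impossible if a player who foresaw it would leave the path that leads to it. Such an outcome is called *preempted*, and discarding it may allow further preemptions.

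The main theorem of FRD, conjectured by Dupuy (2000), says that in a finite game without ties exactly one outcome escapes elimination. Their second theorem says that this outcome is Pareto-optimal.

### 1.1 Two ways of eliminating outcomes

FRD organize the elimination by nodes. At each node they build a recursive family of witnesses, the Newcombian states, and discard everything that some witness rules out. They prove that exactly one move is left, and then repeat the construction at the next node.

This paper organizes it by outcomes. The player at the last common ancestor of the remaining outcomes removes her worst one, and this is repeated until a single outcome is left. Each removal is a preemption, and each removed outcome is worse than the survivor for the player who removed it. The only point that needs an argument is that preempting in another order cannot eliminate the survivor. One short induction settles it.

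### 1.2 The assumptions

Throughout, a game is:

- **finite and in extensive form:** it is played on a finite rooted tree, whose leaves are the outcomes;
- **with perfect information and without chance moves:** each inner node belongs to one player, who knows that she is at this node;
- **with strict preferences:** each player ranks all the outcomes, without ties.

These are the assumptions of FRD. The number of players is arbitrary.

### 1.3 Outline of the paper

Section 2 presents two examples and the principles that define the PPE. Section 3 gives the construction and states the results. Section 4 discusses earlier work, and Section 5 concludes.

The whole proof is in the first annex (Section 6) and uses no outside result. FRD also formalize their principles in two other ways, through Newcombian states and through logical equations. Sections 7 and 8 check that both give the outcome constructed here. The proof in Section 6 does not depend on them.

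## 2 Perfect Prediction

### 2.1 Examples used in this paper

Both games come from FRD.

**Assurance game.** At the root $n_0$, Peter chooses between the outcome $o_1=(0,0)$ and a node $n_2$. There, Mary chooses between $o_3=(-1,2)$ and $o_4=(1,1)$. Peter's payoff is listed first.

**$\Gamma$-game.** At the root $n_0$, Peter chooses between two nodes of Mary, $n_1$ and $n_2$. Node $n_1$ leads to $o_3$ or $o_4$. Node $n_2$ leads to two nodes of Peter: $n_5$, with outcomes $o_7,o_8$, and $n_6$, with outcomes $o_9,o_{10},o_{11}$. Peter's ranking is
$$o_4<o_8<o_3<o_9<o_{11}<o_7<o_{10}.$$
Mary puts $o_{10}$ below $o_7$, and $o_7$ below both $o_9$ and $o_{11}$. The rest of her ranking will not matter.

### 2.2 Notations

Let $O$ be the set of outcomes, and $D(v)$ the set of outcomes at or below a vertex $v$. We write $x<_n y$ if the player at node $n$ prefers $y$ to $x$, and $x<_n B$ if this holds for every $y\in B$. We abbreviate $S\setminus\{x\}$ to $S-x$.

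Let $S\neq\emptyset$ be the set of outcomes not yet discarded. A node $n$ is *reached* if $S\subseteq D(n)$. The *branches* of $S$ at such a node are the non-empty sets $S\cap D(r)$, where $r$ is a child of $n$.

### 2.3 The two principles

In these notations, the principles of FRD (Section 2.4) read as follows.

**Principle 1 (Preemption).** *Let $B$ be a branch of $S$ at a reached node $n$. If $o\in S$ and $o<_n B$, then $B$ preempts $o$ in $S$, and $o$ is discarded.*

**Principle 2 (Rational choice).** *Let $B=S\cap D(r)$ be a branch of $S$ at a reached node $n$. If $o<_n B$ for every $o\in S\setminus B$, then the player moves to $r$, and $S\setminus B$ is discarded.*

FRD count as reached the root and the nodes selected by Principle 2. This agrees with our definition. Such a node has all remaining outcomes below it. Conversely, if $S\subseteq D(n)$, there is a single branch at each strict ancestor of $n$, so Principle 2 leads to $n$ without discarding anything.

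*Example 1.* In the assurance game, the branch $\{o_1\}$ preempts $o_3$ at the root. Principle 2 then takes Peter to $n_2$ and discards $o_1$.

## 3 Construction of the Equilibrium

### 3.1 A general definition

**Definition 1 (Reasoning, Perfect Prediction Equilibrium).** A *reasoning* is a finite sequence of applications of the two principles, in any order, starting from $S=O$. A *Perfect Prediction Equilibrium* is a path from the root to an outcome that no reasoning discards.

Thus a player who foresees the equilibrium outcome never has, at any stage, a move that guarantees her more.

*Example 2.* One reasoning that spares an outcome does not by itself prove existence. The reasoning of Example 1 spares $o_4$, yet $o_4$ is preempted in the set $\{o_3,o_4\}$. We need to know that no other reasoning produces such a set.

### 3.2 The construction

**Definition 2 (Fork, worst outcome, survivor).** Let $S$ contain at least two outcomes. The *fork* of $S$ is their last common ancestor. The *worst outcome* $w(S)$ is the element of $S$ ranked lowest by the player at the fork. The *survivor* $e(S)\in S$ is defined by
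$$e(\{z\})=z,\qquad e(S)=e\bigl(S-w(S)\bigr)\quad\text{if } |S|\ge 2.$$

The fork is the only reached node with more than one branch. Since a branch cannot preempt one of its own elements, every preemption takes place at the fork.

*Example 3.* In the $\Gamma$-game, the survivor is $e(O)=o_{11}$:

| $S$ | Fork | $w(S)$ |
|---|---|---|
| $o_3,o_4,o_7,o_8,o_9,o_{10},o_{11}$ | $n_0$ (Peter) | $o_4$ |
| $o_3,o_7,o_8,o_9,o_{10},o_{11}$ | $n_0$ (Peter) | $o_8$ |
| $o_3,o_7,o_9,o_{10},o_{11}$ | $n_0$ (Peter) | $o_3$ |
| $o_7,o_9,o_{10},o_{11}$ | $n_2$ (Mary) | $o_{10}$ |
| $o_7,o_9,o_{11}$ | $n_2$ (Mary) | $o_7$ |
| $o_9,o_{11}$ | $n_6$ (Peter) | $o_9$ |

**Lemma 1 (Preemption preserves the survivor).** *If $o$ is preempted in a set $S$ of outcomes, then $e(S-o)=e(S)$.*

The reason is that $o$ and $w(S)$, when they differ, can be removed in either order.

**Theorem 1 (Existence and uniqueness).** *Every finite game with perfect information, no chance moves and strict preferences has exactly one Perfect Prediction Equilibrium, the path to $e(O)$. Every reasoning, continued until nothing more can be discarded, leaves exactly this outcome.*

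Once $e(O)$ alone remains, Principle 2 takes the players along the path to it, so they play the outcome they predicted.

### 3.3 Pareto optimality

**Theorem 2.** *Under the assumptions of Theorem 1, for each outcome $o\ne e(O)$ some player strictly prefers $e(O)$ to $o$. Hence the equilibrium outcome is Pareto-optimal.*

## 4 Related Work

### 4.1 The original proof

The concept and both theorems are due to FRD, and so are two observations used here. They note that the outcomes discarded by Principle 2 could be discarded by Principle 1 (their Section 3.2.1). They also single out the worst remaining outcomes as the ones to preempt, both informally (their Section 2.5.3) and in the proof of their Lemma 1.

Here the second observation becomes the entire construction. This removes the need for Newcombian states, target functions and the lemma on the current player's move. FRD's annex contains a quick algorithm that is also short to state, but they justify it through equivalence classes of Newcombian states.

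Their proof of Theorem 1 states, without a separate argument, that the last outcome cannot be discarded by a different reasoning. Our Lemma 1 supplies that argument.

### 4.2 The Perfectly Transparent Equilibrium

Fourny (2017, 2019) carries Perfect Prediction over to normal forms and to imperfect information, where an equilibrium need not exist. The 2019 paper gives the simplest earlier treatment of game trees that we know of, and we take from it the definition of reached nodes by inclusion. It eliminates in rounds all outcomes below a player's maximin value at a reached information set. For games without ties, it proves that at most one outcome survives these rounds and that a survivor is Pareto-optimal.

With perfect information, Definition 2 makes maximin values unnecessary. Exactly one outcome leaves at each step, so the process can neither stall nor exhaust the outcomes. The player who removes an outcome is also the witness that it is not a Pareto improvement. Moreover, Theorem 1 is not tied to one schedule of elimination.

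### 4.3 Sequential vetoes and order independence

Striking out alternatives in turn is a classical voting procedure (Mueller 1978; Moulin 1983; Bouveret et al. 2017). Definition 2 is its sincere version, with the tree deciding who strikes next. The proof of Theorem 2 is the usual efficiency argument for that procedure.

Deriving order independence from a local exchange goes back to Newman (1942). Apt (2011) discusses such arguments for the elimination of dominated strategies. Lemma 1 follows this pattern, but needs only exchanges with the worst outcome. We are not aware of an earlier use of these ideas for the PPE.

## 5 Conclusion

In finite games with perfect information, no chance moves and strict preferences, the PPE is the result of a sequence of sincere vetoes, and no preemption changes that result. The table compares the two proofs.

| | FRD | This paper |
|---|---|---|
| Auxiliary objects | Newcombian states, targeted and discarded sets | Fork, worst outcome |
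| Recursion | On states, inside a recursion on nodes | On the number of outcomes |
| One outcome is left | Lemma on the current player's move | By construction |
| No other reasoning discards it | Stated | One exchange |
| Pareto optimality | Case analysis on a Newcombian state | By construction |

## References

Apt KR (2011) Direct proofs of order independence. Economics Bulletin 31(1):106–115

Bouveret S, Chevaleyre Y, Durand F, Lang J (2017) Voting by sequential elimination with few voters. In: Proceedings of IJCAI 2017

Dupuy JP (2000) Philosophical foundations of a new concept of equilibrium in the social sciences: projected equilibrium. Philosophical Studies 100:323–345

Fourny G (2017) Perfect prediction in normal form: superrational thinking extended to non-symmetric games. arXiv:1712.05723

Fourny G (2019) Perfect prediction in Minkowski spacetime: Perfectly Transparent Equilibrium for dynamic games with imperfect information. arXiv:1905.04196

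Fourny G, Reiche S, Dupuy JP (2014) Perfect Prediction Equilibrium. arXiv:1409.6172. Numbering refers to the version of July 17, 2015

Moulin H (1983) The Strategy of Social Choice. North-Holland

Mueller DC (1978) Voting by veto. Journal of Public Economics 10:57–75

Newman MHA (1942) On theories with a combinatorial definition of "equivalence". Annals of Mathematics 43:223–243

## 6 Annex - Proofs of the Lemma and Theorems

*Proof (Lemma 1).* We use induction on $|S|$. Let the branch $B$ preempt $o$ at the fork $n$ of $S$, and put $w=w(S)$. If $o=w$, which is always the case when $|S|=2$, the claim is the definition of $e$.

Otherwise $w<_n o<_n B$, so neither $w$ nor $o$ lies in $B$. Each of $S-o$ and $S-w$ therefore contains $B$ and an outcome of another branch, and so still has fork $n$. It follows that $w(S-o)=w$, and that $B$ preempts $o$ in $S-w$. Hence
$$e(S-o)=e(S-o-w)=e(S-w)=e(S),$$
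where the middle equality is the induction hypothesis and the other two are the definition of $e$. $\Box$

*Proof (Theorem 1).* **Existence.** An application of Principle 2 discards outcomes that its branch $B$ could preempt one at a time. By Lemma 1, every set $S$ produced by a reasoning therefore satisfies $e(O)=e(S)\in S$. So $e(O)$ is never discarded.

**Uniqueness.** If $|S|\ge2$, some branch at the fork does not contain $w(S)$, and this branch preempts $w(S)$. So any reasoning can be continued until one outcome remains. By the first part, that outcome is $e(O)$, and all others have been discarded. $\Box$

*Proof (Theorem 2).* In the computation of $e(O)$, the outcome $o$ is removed as $w(S)$ from a set $S$ that contains $e(O)$. The player at the fork of $S$ strictly prefers $e(O)$ to $o$. $\Box$

## 7 Annex - Link with Newcombian States

We recall the construction in Section 3.2 of FRD. One step starts from a node $n$ and a non-empty set $I\subseteq D(n)$. All comparisons are those of the player at $n$.

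A *Newcombian state* is a sequence $\eta=(\eta_1,\dots,\eta_k)$ of children of $n$, with $k\ge1$ and consecutive terms distinct. Its targeted set $T(\eta)$ and discarded set $P(\eta)$ are defined recursively by
$$T(r)=I\cap D(r),\qquad T(r,\eta)=T(r)\setminus P(\eta),$$
$$P(\eta)=\{o\in I\setminus D(\eta_1) : T(\eta)\neq\emptyset \text{ and } o<T(\eta)\}.$$
The step keeps $I'=I\setminus\bigcup_\eta P(\eta)$ and moves to the child of $n$ below which $I'$ lies. The construction starts at the root with $I=O$ and stops at a leaf.

**Proposition 1.** *Under the assumptions of Theorem 1, $I'$ is non-empty, lies below one child of $n$, and is obtained from $I$ by zero or more removals $S\mapsto S-w(S)$. Hence the construction is well defined and ends at $e(O)$.*

*Proof.* Among the states with a non-empty target, choose $\eta$ so that $m=\min T(\eta)$ is as good as possible. For a child $s\ne\eta_1$, the set $T(s,\eta)$ consists of the outcomes of $I\cap D(s)$ that are better than $m$. By the choice of $\eta$, it is empty. So $J=\{o\in I: o\ge m\}$ lies below $\eta_1$.

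By the definition of $P$,

$(*)$ every outcome of $I\setminus I'$ is worse than some outcome in another branch of $I$.

No element of $J$ has this property, so $J\subseteq I'$. Conversely, an outcome $o<m$ of $I$ lies in $P(\eta)$ if $o\notin D(\eta_1)$. If $o\in D(\eta_1)$, then $o\in T(\eta_1)\setminus T(\eta)$, so $k\ge2$ and $o\in P(\eta_2,\dots,\eta_k)$. Thus $I'=J$.

Now remove the outcomes of $I\setminus J$ in increasing order. When $o$ is removed, the current set is $\{x\in I:x\ge o\}$. By $(*)$ its fork is $n$, so its worst outcome is $o$. $\Box$

## 8 Annex - Link with the System of Equations

We recall the system in Section 10 of FRD, indexing it by remaining sets rather than by discarded sets.

The *reaction path* of a non-empty set $S$ is obtained by starting at the root and applying Principle 2 at successive nodes for as long as possible. Let $\rho(S)$ be its last vertex. Form a graph on the non-empty sets of outcomes, with two kinds of edges:

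- **(a)** $S\to S\cap D(\rho(S))$;
- **(b)** $S\to S-o$, whenever $o\in S$ and some child $r$ of $\rho(S)$ has $S\cap D(r)\neq\emptyset$ and $o<_{\rho(S)}S\cap D(r)$.

There is a Boolean unknown $X_v$ for each vertex $v$ of the tree. The *causal bridge equations* say that a true vertex other than the root has a true parent and no true sibling. Let $H_S$ say that $X_o$ is false for every outcome $o\notin S$. For each $S$ in the connected component of $O$, and each $o,r$ as in (b), the system also contains
$$H_S\Rightarrow X_{\rho(S)},\qquad\qquad H_S\wedge X_o\Rightarrow X_r .$$

**Proposition 2.** *Under the assumptions of Theorem 1, the system has exactly one solution. Its true vertices are those on the path to $z=e(O)$.*

*Proof.* **Existence.** By Lemma 1, $e$ is preserved by Principle 2, and hence along edges (a).

For an edge (b), put $S'=S\cap D(\rho(S))$. Since $S'-o$ is non-empty, the moves of the reaction path of $S$ remain applications of Principle 2 when we start from $S-o$, and they lead to $S'-o$. Also, $o$ is either absent from $S'$ or preempted in it. Therefore
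$$e(S-o)=e(S'-o)=e(S')=e(S).$$

So $e$ is constant on the component of $O$, and every set in this component contains $z$. Thus $z\in D(\rho(S))$ in each equation of the first kind, and $o\ne z$ in each equation of the second kind. The path to $z$ satisfies all of these, as well as the causal bridge equations.

**Uniqueness.** In any solution, the causal bridge equations place the true vertices on a single path from the root. The truth of $H_S$ then passes along the edges. For (a), $X_{\rho(S)}$ excludes every outcome outside $D(\rho(S))$. For (b), $X_o$ would imply $X_r$, which is impossible because $o\notin D(r)$.

Since $H_O$ holds vacuously, $H_S$ holds for a smallest set $S$ reachable from $O$. By minimality, $S\subseteq D(\rho(S))$ and no edge (b) leaves $S$. If $S$ had two or more elements, $\rho(S)$ would be its fork, because a reaction path does not stop at a node with a single branch. Then $w(S)$ would give an edge (b).

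Hence $S=\{z\}$ and $\rho(S)=z$. So $X_z$ is true, and the causal bridge equations determine all the other unknowns. $\Box$
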